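# Distributionally Robust LQG Regulation without Asymptotic Conservatism: The Exact Trade-off under Stationary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well an output-feedback policy can perform under the true noise law if its worst-case total cost over a Gaussian-centered Wasserstein ambiguity set must stay within $e^{-\rho T+o(T)}$ of the minimax value, where $T$ is the horizon. We answer this exactly for observable time-invariant systems whose steady-state robust regulator is not identically zero. The true noises may be any independent, zero-mean, finite-variance i.i.d. sequences, and the initial state must have a density. The best long-run average cost is that of the ideal nonlinear controller that knows the law, plus the fraction $\min\{1,\rho/D\}$ of the robust regulator's excess cost. Here $D$ is a relative entropy rate between the true and the worst-case observations. One sequence of policies attains this value for all laws at once. In particular, any subexponential tolerance removes all asymptotic conservatism. The convergence cannot be uniform: we compute the minimax regret over the ambiguity set at every horizon, and show that it grows linearly and is attained by a linear policy.

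## I. Introduction

Consider the system
$$x_{t+1}=Ax_t+Bu_t+v_t,\qquad y_t=Cx_t+w_t,\qquad t=0,\dots,T-1,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. A policy $\pi$ chooses $u_t$ as a Borel function of $y_0,\dots,y_t$. Under a joint law $\mathbb P$ of the initial state and the noises, its cost is
$$J_T(\pi,\mathbb P)=\mathbb E\Big[x_T^\top Sx_T+\sum_{t<T}x_t^\top Qx_t+u_t^\top Ru_t\Big],\qquad Q\succeq0,\ R\succ0 .$$

> **Assumption 1.** The pair $(A,C)$ is observable. The terminal weight $S\succeq0$ is the stabilizing solution of the algebraic Riccati equation for $(A,B,Q,R)$.

Throughout, $x_0$ and all $v_t,w_t$ are mutually independent, with zero means and finite second moments. A law is *stationary* if $(v_t)$ and $(w_t)$ are each i.i.d. We write $\mathcal P$ for the stationary laws under which $x_0$ has a Lebesgue density. Their noises may be discrete, singular or heavy-tailed.

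> **Assumption 2.** For $\zeta\in\{x,v,w\}$, the ball $\mathcal W_\zeta$ consists of the zero-mean laws within 2-Wasserstein distance $r_\zeta>0$ of a reference $\mathcal N(0,\widehat\Sigma_\zeta)$ with $\widehat\Sigma_\zeta\succ0$.

Let $\mathcal W^\dagger$ contain the laws whose marginals lie in these balls, as in [2]. Let $\mathcal W\subset\mathcal W^\dagger$ contain the stationary ones, as in [1]. We fix either choice $\mathcal A\in\{\mathcal W,\mathcal W^\dagger\}$ and put
$$V_T=\inf_\pi\sup_{\mathbb P\in\mathcal A}J_T(\pi,\mathbb P).\tag{1}$$

This distributionally robust (DR) problem has a Nash equilibrium $(\pi_T^*,\mathbb P_T^*)$, consisting of a Gaussian law and its Linear Quadratic Gaussian (LQG) policy [1], [2]. The average-cost game also has an equilibrium $(\pi^\circ,\mathbb P^\circ)$, consisting of stationary Gaussian noises and their steady-state LQG regulator [3]. Section II-B recalls the construction.

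> **Assumption 3.** The regulator $\pi^\circ$ is not the policy $u\equiv0$.

Since $\pi^\circ$ is stabilizing, this holds automatically unless $A$ is Schur stable.

The robust policy is conservative. Under the true law, it generally costs more than the *ideal* controller, which knows that law and is usually nonlinear. Schöbi et al. [1] introduce stationarity to reduce this conservatism, and propose online adaptation as a next step. Exact optimality in (1) leaves no room to adapt, since every optimizer agrees with $\pi_T^*$ almost everywhere. We determine what becomes possible when a small tolerance is allowed.

> **Contributions.** *Under Assumptions 1–3, we find the smallest average cost under each $\mathbb P\in\mathcal P$ that is compatible with a given exponential tolerance in (1). We construct one sequence of policies that attains it for every $\mathbb P\in\mathcal P$. We then compute the minimax regret over $\mathcal A$ exactly, which rules out a uniform rate. Examples show that neither observability nor the density of $x_0$ can be dropped.*

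### A. Why look beyond linear policies?

Take $A=B=C=Q=1$ and $R=S=2$. Let $\widehat\Sigma_v=r_v^2=1$ and $\widehat\Sigma_w=r_w^2=2$. The worst-case variances are $4$ and $8$, and the steady-state Kalman gain is $1/2$. Under true variances $\Sigma_v,\Sigma_w$, the robust regulator has average cost $2\Sigma_v+(\Sigma_v+\Sigma_w)/3$.

Suppose that $v_t=\pm1$ and that $w_t$ is uniform on $[-\frac12,\frac12]$. Both laws lie in their balls. The robust regulator pays $85/36\approx2.36$ per step, and an LQG regulator tuned to the true variances pays about $2.08$.

The ideal controller pays $2$. Indeed, the sign of $y_t-y_{t-1}-u_{t-1}$ reveals $v_{t-1}$, after which the sensor noise can be averaged out. Adapting covariances or radii cannot reach this cost. Theorem 1 reaches it without knowing the law, while raising the worst-case *total* cost by at most, say, $e^{-\sqrt T}$.

### B. Related work

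Linear policies are shown to solve (1) in [1]–[3], using the Gaussian worst cases of [4]. Kaiser and Sutter [5] update such ambiguity sets as data arrive.

The closest work is that of Fiechtner and Blanchet [6]. They study regret against the ideal controller under a common noise law with unknown mean and full state observation. They obtain logarithmic minimax regret, and give an example in which learning preserves the leading worst-case cost. Their ideal controller depends only on the mean. With output feedback, it depends on the entire law.

Regret bounds against Kalman filters and LQG controllers appear in [7], [8]. Empirical Bayes corrections of a Kalman filter are studied in [9].

Several classical ideas enter our proofs:

- Optimizing performance under a bound on the maximum risk goes back to Hodges and Lehmann [10].
- Our switching rule is a universal test in the spirit of Hoeffding [11] and Zeitouni and Gutman [12].
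- Our learner combines universal prediction [13], the reduction of filtering to prediction [14], and online gradient descent [15]. Future outputs are also used to learn state estimates in [7].
- Lemma 3 uses merging of opinions [16], whose application to observable filtering models is developed by van Handel [17].

## II. Theoretical Results

### A. The exact trade-off

Choose $F$ with $(A-FC)^n=0$ and run the observer
$$\hat x_{t+1}=A\hat x_t+Bu_t+F\eta_t,\qquad \eta_t=y_t-C\hat x_t,\qquad \hat x_0=0 .$$
The error $e_t=x_t-\hat x_t$ satisfies
$$e_{t+1}=(A-FC)e_t+v_t-Fw_t,\qquad \eta_t=Ce_t+w_t.\tag{2}$$
Thus the residuals $\eta_t$ do not depend on the policy.

Extend the noises to all integer times, i.i.d. for stationary laws and with the marginals of $\mathbb P^\circ$ otherwise. Let $(\bar e_t,\bar\eta_t)$ be the two-sided solution of (2). It depends only on the noises at times $t-n,\dots,t$, and it equals $(e_t,\eta_t)$ for $t\ge n$.

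For stationary $\mathbb P$, let $D_\ell(\mathbb P)$ be the relative entropy of the law of $(\bar\eta_1,\dots,\bar\eta_\ell)$ under $\mathbb P$ with respect to its law under $\mathbb P^\circ$. Blocks separated by $n$ indices are independent, so $D_{\ell+\ell'+n}\ge D_\ell+D_{\ell'}$. By Fekete's lemma,
$$D(\mathbb P):=\lim_{\ell\to\infty}\frac{D_\ell(\mathbb P)}{\ell}=\sup_\ell\frac{D_\ell(\mathbb P)}{\ell+n}\in[0,\infty].\tag{3}$$

For $\mathbb P\in\mathcal P$, define
$$j_{\rm rob}(\mathbb P)=\lim_{T\to\infty}\frac{J_T(\pi_T^*,\mathbb P)}T,\qquad j_{\rm id}(\mathbb P)=\lim_{T\to\infty}\frac{\inf_\pi J_T(\pi,\mathbb P)}T .$$
We show below that both limits exist, and that they coincide if $D(\mathbb P)=0$. For $\rho\in[0,\infty)$, set
$$j_\rho(\mathbb P)=j_{\rm id}(\mathbb P)+\min\Big\{1,\frac{\rho}{D(\mathbb P)}\Big\}\big(j_{\rm rob}(\mathbb P)-j_{\rm id}(\mathbb P)\big),$$
where the minimum is read as $1$ if $D(\mathbb P)=0$.

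> **Theorem 1 (Exact trade-off).** Let Assumptions 1–3 hold. Let $\varepsilon_T\in(0,1]$ satisfy $T^{-1}\log(1/\varepsilon_T)\to\rho\in[0,\infty)$. Consider sequences of policies $(\pi_T)$ with
> $$\sup_{\mathbb P\in\mathcal A}J_T(\pi_T,\mathbb P)\le V_T+\varepsilon_T\quad\text{for all }T.\tag{4}$$
> (a) Every such sequence satisfies $\liminf_TJ_T(\pi_T,\mathbb P)/T\ge j_\rho(\mathbb P)$ for every $\mathbb P\in\mathcal P$.
>
> (b) There is one such sequence with $\lim_TJ_T(\pi_T,\mathbb P)/T=j_\rho(\mathbb P)$ for every $\mathbb P\in\mathcal P$.

**No asymptotic conservatism.** If $\rho=0$, the policies in (b) attain the ideal average cost under every law in $\mathcal P$, inside or outside the ambiguity set.

**Knowing the law does not help.** Part (a) also applies to policies designed for one particular $\mathbb P$. Subject to (4), they do no better asymptotically than the universal policies in (b).

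**Stationarity need not be trusted.** With $\mathcal A=\mathcal W^\dagger$, the guarantee covers time-varying laws, and the performance under stationary laws is unchanged.

**The example.** In Section I-A, the residuals have entropy rate $\log2$. The innovations of the robust filter have variance $16$ under $\mathbb P^\circ$ and $13/9$ under the true law. Hence $D=\frac12\log(8\pi)+\frac{13}{288}\approx1.66$. With tolerance $e^{-T/10}$, the best average cost is about $2.02$.

To state the second result, put $M=R+B^\top SB$, $L=M^{-1}B^\top SA$ and $N=M^{1/2}L$. Completing the square gives
$$J_T(\pi,\mathbb P)=\mathbb E\,x_0^\top Sx_0+\sum_{t<T}\mathbb E\,v_t^\top Sv_t+\mathcal E_T(\pi,\mathbb P),\tag{5}$$
where $\mathcal E_T(\pi,\mathbb P)=\sum_{t<T}\mathbb E|M^{1/2}(u_t+Lx_t)|^2$. Both sides are infinite if some input is not square integrable.

> **Theorem 2 (Exact minimax regret).** Under Assumptions 1 and 2, for every $T$,
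> $$\inf_\pi\sup_{\mathbb P\in\mathcal A}\Big[J_T(\pi,\mathbb P)-\inf_{\pi'}J_T(\pi',\mathbb P)\Big]=\max_{\mathbb P\in\mathcal A\text{ Gaussian}}\ \min_\pi\mathcal E_T(\pi,\mathbb P),$$
> and a linear policy attains the infimum. The value is unchanged if $x_0$ is required to have a density. It is of order $T$ whenever $L\neq0$.

Assumption 3 implies $L\ne0$. Thus the ideal cost can be learned at each law in $\mathcal P$, yet learning does not reduce the worst-case regret at all.

### B. Technical tools

The letter $c$ denotes positive constants independent of $T$. They are uniform over $\mathcal W^\dagger$, but may depend on $\mathbb P$ when one law in $\mathcal P$ is fixed. We write $\mathsf W$ for the 2-Wasserstein distance.

We use the following standard facts for observable systems with positive definite noise covariances [18]. The Kalman error covariance converges geometrically. The steady-state filter is stable and depends continuously on the covariances.

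**Control as prediction.** Policies correspond to Borel functions $s_t=s_t(\eta_{0:t})$ through $u_t=-L\hat x_t-M^{-1/2}s_t$. Then
$$\mathcal E_T=\sum_{t<T}\mathbb E|Ne_t-s_t|^2 .$$
Since $e_{t+1}=Ae_t+v_t-F\eta_t$, we have, for $j=1,\dots,n$,
$$\eta_{t+j}+\sum_{i<j}CA^{j-1-i}F\eta_{t+i}=CA^je_t+\sum_{i<j}CA^{j-1-i}v_{t+i}+w_{t+j}.$$
Stack these identities, apply a left inverse of the observability matrix, and multiply by $M^{-1/2}B^\top S$. This yields a fixed linear function $z_t$ of $\eta_{t:t+n}$ with
$$z_t=Ne_t+\xi_t.\tag{6}$$
Here $\xi_t$ has zero mean and is independent of $x_0$, $(v_j)_{j<t}$ and $(w_j)_{j\le t}$. So an unbiased measurement of $Ne_t$ becomes available $n$ steps later.

**Quadratic growth.** The maximizer in the next lemma is known [4]. We need the remainder term.

**Lemma 1.** *Let $H\succeq0$, and consider one of the balls, with reference covariance $\widehat\Sigma$ and radius $r$. The ball contains a Gaussian law with covariance at least $\lambda_{\min}(\widehat\Sigma)I$ and the following property. Every $\zeta$ with law in the ball can be coupled with a variable $\zeta^H$ of this Gaussian law so that*
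$$\mathbb E\,\zeta^\top H\zeta\le\mathbb E\,(\zeta^H)^\top H\zeta^H-\kappa_0\|H\|\,\mathbb E|\zeta-\zeta^H|^2 .$$
*Here $\kappa_0$ is the minimum of $\lambda_{\min}(\widehat\Sigma)^{1/2}/r$ over the three balls.*

*Proof.* Couple $\zeta$ optimally with $\hat\zeta\sim\mathcal N(0,\widehat\Sigma)$. If $H=0$, take $\zeta^H=\hat\zeta$. Otherwise, choose $\gamma>\|H\|$ with
$$\operatorname{tr}\big(\widehat\Sigma H^2(\gamma I-H)^{-2}\big)=r^2 .$$
This equation implies $\gamma-\|H\|\ge\kappa_0\|H\|$. Put $\zeta^H=\gamma(\gamma I-H)^{-1}\hat\zeta$. Then $\mathbb E|\zeta^H-\hat\zeta|^2=r^2$, and the covariance bound holds because $\gamma(\gamma I-H)^{-1}\succeq I$. Finally,
$$\zeta^\top H\zeta-\gamma|\zeta-\hat\zeta|^2=(\zeta^H)^\top H\zeta^H-\gamma|\zeta^H-\hat\zeta|^2-(\zeta-\zeta^H)^\top(\gamma I-H)(\zeta-\zeta^H).$$
Take expectations and use $\mathbb E|\zeta-\hat\zeta|^2\le r^2$. ∎

**Equilibria.** We recall the equilibria of [1]–[3] in the form we need. Call a marginal *free* if the adversary chooses it separately. Let $\mathcal G$ be the set of covariance tuples, one entry per free marginal, with $\mathcal N(0,\Sigma_\zeta)\in\mathcal W_\zeta$ and $\Sigma_\zeta\succeq\lambda_{\min}(\widehat\Sigma_\zeta)I$. This set is compact. It is convex because the squared distance to the reference is convex in the covariance.

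The LQG policy tuned to $\Sigma$ costs $\langle H(\Sigma),\Sigma'\rangle$ under any law with covariances $\Sigma'$. The map $H$ is continuous, with positive semidefinite entries. Moreover,
$$\mathcal F(\Sigma):=\langle H(\Sigma),\Sigma\rangle\le\langle H(\Sigma'),\Sigma\rangle .$$
Let $\Sigma^*$ maximize $\mathcal F$ on $\mathcal G$. For $\Sigma\in\mathcal G$ and $\Sigma_\lambda=(1-\lambda)\Sigma^*+\lambda\Sigma$,
$$\mathcal F(\Sigma^*)\ge\mathcal F(\Sigma_\lambda)\ge(1-\lambda)\mathcal F(\Sigma^*)+\lambda\langle H(\Sigma_\lambda),\Sigma\rangle .$$
Rearranging and letting $\lambda\downarrow0$ shows that $\Sigma^*$ is a best response in $\mathcal G$ to its own LQG policy. By Lemma 1, it is a best response in the whole ambiguity set.

This argument applies to $J_T$, to $\mathcal E_T$ and to the steady-state cost. It defines $(\pi_T^*,\mathbb P_T^*)$ and $(\pi^\circ,\mathbb P^\circ)$, with all covariances between $c^{-1}I$ and $cI$.

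Let $s_t^*$ represent $\pi_T^*$, and put $a_t^*=Ne_t-s_t^*$. Since $s_t^*$ is a conditional mean under $\mathbb P_T^*$, every policy satisfies
$$J_T(\pi,\mathbb P_T^*)-V_T=\sum_{t<T}\mathbb E_{\mathbb P_T^*}|s_t-s_t^*|^2.\tag{7}$$

**Comparison with the steady state.** If $K$ is the Kalman gain of $\pi^\circ$, that policy is represented by the stable filter
$$s_t^\circ=N\big(q_t+K(\eta_t-Cq_t)\big),\qquad q_{t+1}=A(I-KC)q_t+(AK-F)\eta_t,\qquad q_0=0 .$$
Let $\bar s_t$ be the output of this filter driven by $\bar\eta$ from time $-\infty$, and put $\bar a_t=N\bar e_t-\bar s_t$.

The average cost of $\pi^\circ$ is $\operatorname{tr}(H_v\Sigma_v)+\operatorname{tr}(H_w\Sigma_w)$. Here $H_v-S$ and $H_w$ are the Gram matrices of the impulse responses from $v$ and $w$ to $\bar a$. Assumption 3 says that $H_w\ne0$. It also forces $S\ne0$, and hence $H_v\ne0$. For $\mathbb P\in\mathcal W^\dagger$, define
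$$\delta(\mathbb P)^2=\frac1T\sum_{t<T}\big[\mathsf W(\mathbb P_{v_t},\mathbb P_v^\circ)^2+\mathsf W(\mathbb P_{w_t},\mathbb P_w^\circ)^2\big].$$

**Lemma 2.** *There is $\kappa>0$ such that, for all $T$ and $\mathbb P\in\mathcal W^\dagger$:*

*(i) $\sum_{t<T}\mathbb E|a_t^*-\bar a_t|^2\le c$, and this also holds for each fixed $\mathbb P\in\mathcal P$;*

*(ii) $J_T(\pi_T^*,\mathbb P)\le V_T-\kappa T\delta(\mathbb P)^2+c\sqrt T$;*

*(iii) $T\delta(\mathbb P_T^*)^2\le c$.*

*Proof.* Let $j^\circ$ be the steady-state value. The error $Ne_t-s_t^\circ$ is obtained from $\bar a_t$ by deleting the noises at negative times and adding a geometrically decaying term in $x_0$. Therefore, by Lemma 1,
$$J_T(\pi^\circ,\mathbb P)\le c+\sum_{t<T}\mathbb E\big[v_t^\top H_vv_t+w_t^\top H_ww_t\big]\le c+Tj^\circ-\kappa T\delta(\mathbb P)^2,$$
with $\kappa=\kappa_0\min\{\|H_v\|,\|H_w\|\}$. Geometric convergence of the Kalman covariance under $\mathbb P^\circ$ gives $V_T\ge Tj^\circ-c$. Hence
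$$J_T(\pi^\circ,\mathbb P)\le V_T+c-\kappa T\delta(\mathbb P)^2.\tag{8}$$

At $\mathbb P=\mathbb P_T^*$, equations (7) and (8) give (iii) and $\sum_t\mathbb E_{\mathbb P_T^*}|s_t^\circ-s_t^*|^2\le c$. These differences are linear in $(x_0,v,w)$, whose covariances under $\mathbb P_T^*$ are at least $c^{-1}I$. The bound therefore transfers to any law with bounded covariances, which gives (i). By Cauchy–Schwarz, it also gives $J_T(\pi_T^*,\mathbb P)\le J_T(\pi^\circ,\mathbb P)+c\sqrt T$. With (8), this proves (ii). ∎

In particular, $j_{\rm rob}(\mathbb P)=\mathbb E\,v_0^\top Sv_0+\mathbb E|\bar a_0|^2$.

**The ideal cost.** Given $\mathbb P\in\mathcal P$, let $\mathbb P'$ have the same noises but initial state $x_0=\bar e_0+g$, where $g\sim\mathcal N(0,I)$ is independent of the noises. Under $\mathbb P'$,
$$\eta_t=\bar\eta_t+C(A-FC)^tg.\tag{9}$$
This initial state has a positive density and is independent of the noises at times $t\ge0$. Thus $\mathbb P\ll\mathbb P'$ as laws of $(x_0,(v_t,w_t)_{t\ge0})$, with a density $f$ that depends only on $x_0$.

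**Lemma 3.** *Let $\mathbb P\in\mathcal P$. Put $h_t=\mathbb E[Ne_t\mid\eta_{0:t}]$ and $\bar h_t=\mathbb E[N\bar e_t\mid\bar\eta_j,\ j\le t]$. Then*
$$\mathbb E|Ne_t-h_t|^2\to\mathbb E|N\bar e_0-\bar h_0|^2 .$$

*Proof.* For $t\ge n$, put $\tilde h_t=\mathbb E[N\bar e_t\mid\bar\eta_{n:t}]$. Stationarity and martingale convergence give $\mathbb E|\tilde h_t-\bar h_t|^2\to0$. Both $h_t$ and $\tilde h_t$ are conditional expectations of the identically distributed variables $N\bar e_t$, so their squared norms are uniformly integrable. It therefore suffices to show $\mathbb E|h_t-\tilde h_t|\to0$.

Let $\omega_t(\eta_{0:t})$ be the unit vector along $h_t-\tilde h_t$, or zero if they agree. Put $X_t=\langle z_t-\tilde h_t,\omega_t\rangle$. By (6),
$$\mathbb E|h_t-\tilde h_t|=\mathbb EX_t=\mathbb E'[fX_t].$$
Fix $b>0$ and let $Z_t=\mathbb E'[\min\{f,b\}\mid\eta_{0:t}]$. Since $X_t$ is a function of $\eta_{0:t+n}$,
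$$\mathbb E'[fX_t]=\mathbb E'[(f-b)_+X_t]+\mathbb E'[(Z_{t+n}-Z_t)X_t]+\mathbb E'[Z_tX_t].$$

The first term is at most $c\,\mathbb E'(f-b)_+$, because $|z_t-\tilde h_t|$ is independent of $x_0$. The second tends to zero, because a bounded martingale converges in $L^2$. By (9), $Z_t\omega_t$ is a function of $g$ and $(\bar\eta_j)_{j\le t}$. The third term thus equals $\mathbb E'[Z_t\langle\bar h_t-\tilde h_t,\omega_t\rangle]$, which also tends to zero. Let $b\to\infty$. ∎

By (5), the limit $j_{\rm id}$ exists, and orthogonality gives
$$j_{\rm rob}(\mathbb P)-j_{\rm id}(\mathbb P)=\mathbb E|\bar h_0-\bar s_0|^2.\tag{10}$$
By (6), the right side depends only on the law of $\bar\eta$. It vanishes under $\mathbb P^\circ$, and hence whenever $D(\mathbb P)=0$.

**Test statistics.** The Donsker–Varadhan formula [19] states that
$$\mathrm{KL}(\mu\|\nu)=\sup_\varphi\Big[\int\varphi\,d\mu-\log\int e^\varphi d\nu\Big],$$
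with the supremum over bounded continuous $\varphi$. By bounded convergence, it suffices to use a countable family of bounded Lipschitz functions. For example, take the compactly supported piecewise multilinear functions with rational values on dyadic grids.

Enumerate these functions, over all block lengths, as $\varphi_i:(\mathbb R^p)^{\ell_i}\to\mathbb R$. Subtract constants so that $\mathbb E_{\mathbb P^\circ}e^{\varphi_i(\bar\eta_{1:\ell_i})}=1$.

Divide time into consecutive periods of length $\ell_i+n$, and evaluate $\varphi_i$ on the last $\ell_i$ residuals of each period. Let $\Lambda_{i,t}$ be the sum of these values over the periods completed by time $t$.

**Lemma 4.** *(i) There are constants $c_i$ such that, for all $T$, all $\mathbb P\in\mathcal W^\dagger$ and all real $b$,*
$$\mathbb P\Big(\max_{t<T}\Lambda_{i,t}\ge b\Big)\le\exp\big(c_iT\delta(\mathbb P)-b\big).$$
*(ii) Under a stationary law $\mathbb P$, each $\Lambda_{i,t}/t$ converges almost surely to a constant. The supremum of these constants is $D(\mathbb P)$.*

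*Proof.* Each summand depends only on the noises in its own period, so the summands are independent.

The function $e^{\varphi_i}$ is Lipschitz. Couple each noise optimally with its counterpart under $\mathbb P^\circ$. The mean of $e^{\varphi_i}$ in a period is then at most one plus a constant times the sum of the Wasserstein distances in that period. By Cauchy–Schwarz, every partial product of these means is at most $\exp(c_iT\delta(\mathbb P))$. Dividing $e^{\Lambda_{i,t}}$ by that product gives a nonnegative martingale of mean one. Its maximal inequality proves (i).

Part (ii) follows from the law of large numbers, the Donsker–Varadhan formula and (3). ∎

### C. Proof of Theorem 1(a)

Fix $\mathbb P\in\mathcal P$ and write $D=D(\mathbb P)$. If $\rho=0$ or $D\in\{0,\infty\}$, then $j_\rho=j_{\rm id}$ and the bound is immediate. Otherwise, fix $0<\beta<\min\{1,\rho/D\}$ and put $t_0=\lfloor\beta T\rfloor$. We show that $\pi_T$ must imitate $\pi_T^*$ until time $t_0$. Define
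$$E_T=\Big\{\max_{t<t_0}|s_t-s_t^*|>1/T\Big\}.$$
By (4), (7) and Markov's inequality,
$$\mathbb P_T^*(E_T)\le T^2\varepsilon_T=e^{-\rho T+o(T)}.\tag{11}$$

**Entropy bound.** Let $\mu$ and $\nu^*$ be the laws of $\eta_{0:t_0-1}$ under $\mathbb P'$ and $\mathbb P_T^*$. Let $\nu$ be defined like $\mu$, but with the noises of $\mathbb P^\circ$. By (9), data processing and (3),
$$\mathrm{KL}(\mu\|\nu)\le(t_0+n)D .$$

The linear map from $(x_0,v,w)$ to $\eta_{0:t_0-1}$ has full row rank. After an invertible change of output coordinates, its rows are orthonormal. In these coordinates, $\nu$ and $\nu^*$ are centered Gaussians whose covariances $\Xi,\Xi^*$ lie between $c^{-1}I$ and $cI$, and $\mu$ has covariance $\Xi_\mu\preceq cI$.

On each ball, the covariance is Lipschitz with respect to $\mathsf W$. Hence Lemma 2(iii) gives $\|\Xi-\Xi^*\|_F\le c$, and
$$2\,\mathbb E_\mu\log\frac{d\nu}{d\nu^*}=\log\frac{\det\Xi^*}{\det\Xi}+\operatorname{tr}\big(((\Xi^*)^{-1}-\Xi^{-1})\Xi_\mu\big)=O(\sqrt T).$$
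Consequently, $Y=\log(d\mu/d\nu^*)$ satisfies $\mathbb E_\mu Y\le\beta DT+o(T)$.

**Concentration.** Fix $D'<D$ and $\alpha>0$. By Lemma 4(ii), there is an index $i$ for which $G_T=\{\Lambda_{i,t_0-1}\ge D't_0\}$ satisfies $\mu(G_T)\to1$. Lemmas 4(i) and 2(iii) give $\nu^*(G_T)\le e^{-D't_0+o(T)}$. Thus
$$\mu(Y\le D't_0-\alpha T)\le\mu(G_T^c)+e^{D't_0-\alpha T}\nu^*(G_T)\to0 .$$
As $D'$ and $\alpha$ are arbitrary, $\mathbb E_\mu(\beta D-Y_+/T)_+\to0$. Also $\mathbb E_\mu Y_-\le\mathbb E_\mu e^{-Y}\le1$, so $\mathbb E_\mu Y_+/T\le\beta D+o(1)$. Together these give $\mathbb E_\mu|Y/T-\beta D|\to0$.

For $0<\alpha<\rho-\beta D$, inequality (11) now yields
$$\mu(E_T)\le\mu\big(Y>(\beta D+\alpha)T\big)+e^{(\beta D+\alpha)T}\nu^*(E_T)\to0 .$$
Since $\mathbb P\ll\mathbb P'$, we conclude that $\mathbb P(E_T)\to0$.

**Cost.** Outside $E_T$, for $t<t_0$,
$$|Ne_t-s_t|\ge|\bar a_t|-|a_t^*-\bar a_t|-1/T .$$
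The variables $|\bar a_t|^2$ are integrable and identically distributed, so $\mathbb E[|\bar a_t|^2\mathbf 1_{E_T}]\to0$ uniformly in $t$. With Lemma 2(i), this gives
$$\sum_{t<t_0}\mathbb E|Ne_t-s_t|^2\ge t_0\,\mathbb E|\bar a_0|^2-o(T).$$
For $t\ge t_0$, bound the error below by that of $h_t$ and apply Lemma 3. By (5),
$$\liminf_TJ_T(\pi_T,\mathbb P)/T\ge\beta j_{\rm rob}(\mathbb P)+(1-\beta)j_{\rm id}(\mathbb P).$$
Let $\beta\uparrow\min\{1,\rho/D\}$. ∎

### D. Proof of Theorem 2

Call the right side of the identity $U_T$.

**Upper bound.** By (5), the regret is at most $\mathcal E_T(\pi,\mathbb P)$. By Section II-B, the game with payoff $\mathcal E_T$ has an equilibrium with a linear policy and Gaussian covariances $\Sigma\in\mathcal G$. Its value is $U_T$, so this policy has regret at most $U_T$.

**Lower bound.** For $\lambda\in(0,1)$, let $\mathbb P^\lambda$ be Gaussian with covariances $(1-\lambda)\Sigma+\lambda\widehat\Sigma$. Its marginals lie strictly inside the balls. For each free marginal, draw $\ell$ independent samples $\zeta_1,\dots,\zeta_\ell$ from it, and replace it by the uniform law on $\{\pm\zeta_1,\dots,\pm\zeta_\ell\}$. The resulting random law $\mathbb P_\ell$ has zero means. Empirical laws converge in $\mathsf W$, so $\mathbb P_\ell\in\mathcal A$ with probability tending to one.

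Since $C\ne0$, almost surely the map $(v,w)\mapsto Cv+w$ is injective on pairs of atoms, and likewise for $(x_0,w_0)$. A controller that knows the atoms recovers $x_0$ from $y_0$. It then recovers each $v_t$ from $y_{t+1}-C(Ax_t+Bu_t)$. Hence $\inf_{\pi'}\mathcal E_T(\pi',\mathbb P_\ell)=0$.

Now average over the atoms. With probability tending to one, no sample is used twice during the horizon. Conditional on this event, the vector $(x_0,v,w)$ has law exactly $\mathbb P^\lambda$. Its averaged law therefore converges to $\mathbb P^\lambda$ in total variation. For any fixed $\pi$, truncating the nonnegative loss and then removing the truncation gives
$$\liminf_{\ell\to\infty}\mathbb E\big[\mathbf 1_{\{\mathbb P_\ell\in\mathcal A\}}\mathcal E_T(\pi,\mathbb P_\ell)\big]\ge\mathcal E_T(\pi,\mathbb P^\lambda)\ge\min_{\pi'}\mathcal E_T(\pi',\mathbb P^\lambda).$$
The last expression tends to $U_T$ as $\lambda\downarrow0$. This proves the identity.

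To give $x_0$ a density, add an independent uniform variable on a centered ball. Let its radius tend to zero so fast that, with probability tending to one over the atoms, the outputs still identify every atom used. On that event the ideal error tends to zero, and the convergence in total variation is unaffected.

Finally, Kalman error covariances lie between $c^{-1}I$ and $cI$, uniformly on $\mathcal G$. So $U_T$ is of order $T$ if $L\ne0$. ∎

### E. On the assumptions

**The initial density.** Let $A=2$ and $B=C=Q=R=1$. Let $v_t=\pm1$, let $w_t$ be uniform on $[-\frac12,\frac12]$, and let $x_0=\pm\chi$ with $\chi\in[1,2]$. The first output reveals the sign. After subtracting the effect of the inputs, the state lies in $\pm2^t\chi+\mathbb Z$. A controller that knows $\chi$ thus recovers $x_t$ from the outputs.

Now draw $\chi$ uniformly, and reveal the sign and all process noises. The posterior of $x_t$ is uniform on an interval. This interval contains $x_t\pm\frac18$ provided that $|w_{t-j}|\le\frac12-2^{-j}/8$ for $0\le j\le t$, and that $\chi$ is at least $2^{-t}/8$ from $1$ and $2$. These conditions hold with probability at least $1/4$.

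Hence any policy has $|x_t+u_t/L|\ge1/16$ with probability at least $1/8$, on average over $\chi$. By bounded convergence, no sequence of policies attains the ideal average cost for every $\chi$.

**Observability.** Take $A=\operatorname{diag}(0,\frac12)$, $B=(0,1)^\top$, $C=(1,0)$, $Q=I$ and $R=1$. This system is detectable. Gaussian process noises with unit variances and correlations $\pm\frac12$ generate the same output law. Their conditional means for the uncontrolled second state are opposite and do not decay. No sequence of policies is asymptotically ideal for both.

## III. Construction of the Policy

The policy follows $\pi_T^*$ while it learns a nonlinear correction in the background. It applies the correction once the residuals provide enough evidence against $\mathbb P^\circ$.

Enumerate as $\psi_1,\psi_2,\dots$ all products of a coordinate vector of $\mathbb R^m$ and the indicator of a dyadic box in finitely many of the most recent residuals. Their span is dense in $L^2$ under every law of the past residuals.

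Let $\Psi_t$ be the $m\times k$ matrix of the first $k$ features at time $t$, with residuals before time zero set to zero. The loss
$$f_t(\theta)=|z_t-s_t^*-\Psi_t\theta|^2$$
is known at time $t+n$.

> **Algorithm 1** (horizon $T$, tolerance $\varepsilon_T$, dictionary size $k$).
>
> Set $\theta_0=\dots=\theta_{n-1}=0$. At each time $t$:
>
> 1. *Learn.* If $t\ge n$, let $\theta_t$ be the projection of $\theta_{t-n}-T^{-1/2}\nabla f_{t-n}(\theta_{t-n})$ onto $\{|\theta|\le k\}$.
> 2. *Test.* Let $\tau$ be the first time at which $\max_{i\le k}\Lambda_{i,t}\ge\log(1/\varepsilon_T)+2T/k$.
> 3. *Act.* Use $s_t=s_t^*+\mathbf 1_{\{\tau\le t\}}\Psi_t\theta_t$.

Call this policy $\pi_{T,k}$. We prove Theorem 1(b) by letting $k$ grow slowly with $T$.

The event $\{\tau\le t\}$ and the correction $\Psi_t\theta_t$ depend only on $\eta_{0:t}$. Hence (6) gives
$$J_T(\pi_{T,k},\mathbb P)-J_T(\pi_T^*,\mathbb P)=\mathbb E\sum_{\tau\le t<T}\big[f_t(\theta_t)-f_t(0)\big].\tag{12}$$

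For the analysis, continue the recursion for $\theta_t$ by $n$ steps past the horizon. For $|\theta|\le k$, convexity and nonexpansiveness of the projection give
$$f_t(\theta_t)-f_t(\theta)\le\frac{\sqrt T}2\big(|\theta_t-\theta|^2-|\theta_{t+n}-\theta|^2\big)+\frac{|\nabla f_t(\theta_t)|^2}{2\sqrt T}.$$
Moreover, $|\nabla f_t(\theta_t)|\le2\sqrt k\,(|a_t^*+\xi_t|+k^{3/2})$. Telescoping and Lemma 2(i) therefore yield
$$\mathbb E\sup_{I,\ |\theta|\le k}\ \sum_{t\in I}\big[f_t(\theta_t)-f_t(\theta)\big]\le ck^4\sqrt T,\tag{13}$$
where $I$ ranges over all intervals in $\{0,\dots,T-1\}$. In this section $c$ does not depend on $k$.

### A. Proof of Theorem 1(b): the worst-case guarantee

Fix $k$, and choose $\delta_k>0$ with $c_i\delta_k\le1/k$ for all $i\le k$. Let $\mathbb P\in\mathcal A$.

**Laws far from the worst case.** Suppose $\delta(\mathbb P)>\delta_k$. Equations (12) and (13), with $\theta=0$, and Lemma 2(ii) give
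$$J_T(\pi_{T,k},\mathbb P)\le V_T-\kappa T\delta_k^2+ck^4\sqrt T .$$
This is at most $V_T$ for large $T$.

**Laws near the worst case.** Suppose $\delta(\mathbb P)\le\delta_k$. Lemma 4(i) gives
$$\mathbb P(\tau<T)\le k\varepsilon_Te^{-T/k}.\tag{14}$$
The switch may coincide with a large outlier. Bounding its cost by Cauchy–Schwarz would lose half of the exponent. Instead, we charge outliers to the adversary's transport budget.

Write $J_T(\pi_T^*,\mathbb P)=\sum_\zeta\mathbb E\,\zeta^\top H_\zeta^*\zeta$, with one term for each free marginal. The maxima of these terms over their balls sum to $V_T$. Apply Lemma 1 with $H=H^*_\zeta$, using an independent copy of the coupling for each noise variable.

By linearity, $a_t^*=a_t'+a_t''$, where $a_t'$ is generated by the Gaussians $\zeta^H$ and $a_t''$ by the differences $\zeta-\zeta^H$. The differences are independent and have zero mean. Therefore
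$$\kappa_0\sum_{t<T}\mathbb E|a_t''|^2\le\kappa_0\sum_\zeta\|H_\zeta^*\|\,\mathbb E|\zeta-\zeta^H|^2\le V_T-J_T(\pi_T^*,\mathbb P).\tag{15}$$
Each $a_t'$ is a centered Gaussian, with bounded covariance by Lemma 2(i).

The correction has norm at most $b=k^{3/2}$. When applied, it increases the squared error by at most
$$b^2+2b|a_t'|+2b|a_t''|\le b^2+2bT+\frac{b^2}{\kappa_0}+2b(|a_t'|-T)_++\kappa_0|a_t''|^2 .$$
Sum over $\tau\le t<T$ and take expectations. The last term is absorbed by (15), leaving
$$J_T(\pi_{T,k},\mathbb P)\le V_T+ck^3T^2\,\mathbb P(\tau<T)+ck^{3/2}Te^{-T^2/c}.$$
By (14) and $\rho<\infty$, this is at most $V_T+\varepsilon_T$ for large $T$.

**Choice of $k$.** Both cases are uniform in $\mathbb P$. So there is $T_k$ such that $\pi_{T,k}$ satisfies the bound in (4) for all $T\ge T_k$. Let $k_T$ be the largest $k\le\log T$ with $T_k\le T$, and set $\pi_T=\pi_{T,k_T}$. If there is no such $k$, set $\pi_T=\pi_T^*$. Then (4) holds for every $T$, and $k_T\to\infty$.

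### B. Proof of Theorem 1(b): performance under the true law

Fix $\mathbb P\in\mathcal P$. Since $k_T\le\log T$, the right side of (13) is $o(T)$. Taking $\theta=0$ gives $\limsup_TJ_T(\pi_T,\mathbb P)/T\le j_{\rm rob}(\mathbb P)$. This is the required upper bound if $D(\mathbb P)\le\rho$.

Otherwise, fix $\beta\in(\rho/D(\mathbb P),1)$. By Lemma 4(ii), some $\Lambda_{i,t}/t$ converges to a number greater than $\rho/\beta$. For large $T$ we have $i\le k_T$, and the switching threshold is $\rho T+o(T)$. Hence $\mathbb P(\tau>\beta T)\to0$.

Fix a finitely supported vector $\theta$. It is feasible for large $T$, and $d_t=\Psi_t\theta$ is bounded independently of $T$. Split the sum in (12) at $\beta T$. Apply (13) with comparator $0$ before that time and comparator $\theta$ afterwards. Using (6), we obtain
$$J_T(\pi_T,\mathbb P)-J_T(\pi_T^*,\mathbb P)\le\sum_{\beta T\le t<T}\mathbb E\Big[\mathbf 1_{\{\tau\le t\}}\big(|d_t|^2-2\langle d_t,a_t^*\rangle\big)\Big]+o(T).$$

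By Cauchy–Schwarz, removing the indicator changes the sum by $o(T)$. By Lemma 2(i), so does replacing $a_t^*$ with $\bar a_t$. For large $T$ and $t\ge\beta T$, the variable $d_t$ equals its stationary version $\bar d_t$, computed from $\bar\eta$. Each summand then equals
$$\mathbb E\big[|\bar d_0|^2-2\langle\bar d_0,\bar a_0\rangle\big]=\mathbb E|\bar d_0-(\bar h_0-\bar s_0)|^2-\mathbb E|\bar h_0-\bar s_0|^2 .$$
The features have dense span, so the first term on the right can be made arbitrarily small by the choice of $\theta$. By (10),
$$\limsup_TJ_T(\pi_T,\mathbb P)/T\le j_{\rm rob}(\mathbb P)-(1-\beta)\big(j_{\rm rob}(\mathbb P)-j_{\rm id}(\mathbb P)\big).$$
Letting $\beta\downarrow\rho/D(\mathbb P)$ gives the upper bound $j_\rho(\mathbb P)$. Part (a) supplies the matching lower bound in both cases. ∎

## IV. Conclusion

Under Assumptions 1–3, the conservatism of DR-LQG control at a fixed law in $\mathcal P$ amounts to a waiting time. A policy with worst-case tolerance $\varepsilon_T$ pays the robust regulator's cost for $\log(1/\varepsilon_T)/D+o(T)$ steps, capped at the horizon, and can pay the ideal cost afterwards. One sequence of policies achieves this for all such laws, and no uniform rate of convergence to the ideal cost exists.

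The construction is asymptotic. Its dictionary grows very slowly, and we make no claim about its performance at practical horizons. The corresponding trade-offs for unknown means and for time-varying dynamics are not addressed here.
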